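# Hardness of Matrix Completion with Incomplete Side Information via a Single Missing Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information reduces the number of entries needed to complete a low-rank matrix. When it spans exactly the row and column spaces, completion is linear regression, which is efficient under every sampling distribution. In this paper, we show that this breaks down as soon as one direction is missing. Consider a bounded $n\times n$ matrix of rank $r\le\sqrt n$ whose side information misses $k$ directions on each side. Under any sampling distribution, $O(kn\,\epsilon^{-1}\log(1/\epsilon))$ observations suffice for error $\epsilon$ if computation is unlimited. Assuming the subexponential hardness of learning with errors, we prove that no polynomial-time learner comes within a polylogarithmic factor of this bound, even for $k=1$ and noiseless observations. Assuming the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, we determine the polynomial-time sample complexity under noise up to an absolute constant: it is $\Theta(kn/\epsilon^2)$ for every fixed $k\ge3$ and small $\epsilon$. Both lower bounds allow the learner to know the sampling distribution and to output an arbitrary matrix.

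## 1. Introduction

Matrix completion predicts the unobserved entries of a low-rank matrix (Candès & Recht, 2009). In recommendation and multi-label learning, the learner often also has features of the rows and columns. If these features describe the row and column spaces perfectly, far fewer observations are needed (Xu et al., 2013; Jain & Dhillon, 2013).

Real features describe only part of these spaces, and real observations are not uniformly distributed. Chang et al. (2025) address both difficulties with their orthogonal complement matrix completion (OCMC) model. They measure side information by its *completeness level*, the fraction of the true directions that it contains, and bound the sample complexity of a convex program under arbitrary sampling. Like the earlier bound of Chiang et al. (2015), theirs grows as $1/\epsilon^2$. For the squared loss, complete side information gives the faster rate $1/\epsilon$. Without noise, it gives exact predictions.

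This raises a basic question. If the side information is almost complete, can an efficient algorithm keep these stronger guarantees and pay only for the missing parameters? Known hardness results do not answer it, because they require the output to have low rank (Hardt et al., 2014; Chawin & Haviv, 2025). We give a negative answer under two established hardness assumptions. Related work is reviewed in Appendix A.

**Main contributions.**

- We show that one missing direction creates a gap between statistics and computation. Under learning with errors (LWE), efficient learners lose a factor $\exp((\log n)^\zeta)$ in sample size. If LWE in dimension $\lambda$ needs time $2^{\lambda^{1-o(1)}}$, this holds for every $\zeta<1$.

- Under the planted constraint satisfaction conjecture, we show that efficient learners need $\Omega(kn/\epsilon^2)$ noisy observations when $k\ge3$. A convex program matches this bound. Hence the rate $1/\epsilon^2$ is optimal in polynomial time, even as the completeness level tends to $100\%$.

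- We give an encoding of sparse linear measurements as correct side information. Every supplied direction in our hard instances lies in the row or column space of the target.

**Notations**: We write $[n]=\{1,\dots,n\}$. For a matrix $H$, the symbols $\|H\|_\infty$, $\|H\|_F$ and $\|H\|_*$ denote the largest absolute entry, the Frobenius norm and the nuclear norm. The max-norm $\|H\|_{\max}$ is the minimum of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over representations $H_{ij}=\langle u_i,v_j\rangle$. A set of positions is also viewed as a bipartite graph on rows and columns. Logarithms are natural unless a base is shown.

## 2. Matrix Completion Model with Missing Directions

### 2.1. From Completeness Levels to Missing Directions

The side information consists of known matrices $A,B\in\mathbb R^{n\times(r-k)}$ of full column rank. Following the decomposition of Chang et al. (2025), the target belongs to

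$$\mathcal M_k(A,B)=\Big\{R=[A,\tilde A]\,M\,[B,\tilde B]^T:\ \tilde A,\tilde B\in\mathbb R^{n\times k},\ M\in\mathbb R^{r\times r},\ \|R\|_\infty\le1\Big\}.$$

This class has $q=r^2+2kn$ parameters. If $\operatorname{rank}R=r$, then $\operatorname{col}(A)\subseteq\operatorname{col}(R)$, $\operatorname{col}(B)\subseteq\operatorname{row}(R)$, and the completeness level is $1-k/r$.

Two special cases are easy without noise. If $k=0$, the entries are linear in $M$. If $k=r=1$, the nonzero entries can be propagated along a spanning forest. Our first hard instance is a sum of one matrix of each kind.

### 2.2. Encoding Linear Measurements as Side Information

**Definition 2.1.** A *design* with parameters $(m,\Delta,d,w)$ consists of a graph $E\subseteq[m]\times[m]$ of maximum degree at most $\Delta$ and vectors $x_e\in\mathbb Q^d$, $e\in E$. Each $x_e$ has at most $w$ nonzero coordinates and satisfies $\|x_e\|_1\le1/2$.

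A triple $(\theta,U,V)$ is *admissible* if $\theta\in[-1,1]^d$, $U,V\in[-1,1]^{m\times k}$ and $\|UV^T\|_\infty\le1/2$. Signs $y\in\{\pm1\}^E$ are *$(k,\gamma)$-realizable* if some admissible triple satisfies

$$\langle x_e,\theta\rangle+(UV^T)_e=\gamma y_e\qquad\text{for all }e\in E.\tag{1}$$

The next lemma turns a design into side information without using $\theta$, $U$ or $V$.

**Lemma 2.2.** *Given a design and $k\ge1$, put $r=2\Delta^4w\lceil\sqrt d\rceil+k$ and $n=m+r$. One can compute in polynomial time matrices $A,B$ with the following property. For every admissible triple, there is $R\in\mathcal M_k(A,B)$ of rank exactly $r$ with $R_e=\langle x_e,\theta\rangle+(UV^T)_e$ for all $e\in E$.*

The proof is in Appendix B.

## 3. Recovery Analysis

### 3.1. PAC Model and Hardness Assumptions

A learner receives $A$, $B$, $k$ and $N$ independent observations $(i,j,Y)$. The position $(i,j)$ follows an arbitrary distribution $p$. The learner outputs any matrix $X$. We consider three models.

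- *Noiseless:* $Y=R_{ij}$ for some $R\in\mathcal M_k(A,B)$. The error is $\Pr[X_{ij}\ne R_{ij}]$.
- *Noisy:* $Y\in[-1,1]$ and $\mathbb E[Y\mid i,j]=R_{ij}$ for some $R\in\mathcal M_k(A,B)$. The error is $\mathbb E(X_{ij}-R_{ij})^2$.
- *Agnostic:* $Y\in[-1,1]$ is arbitrary. The error is $\mathbb E(X_{ij}-Y)^2-\inf_{R\in\mathcal M_k(A,B)}\mathbb E(R_{ij}-Y)^2$.

Errors are averaged over a fresh observation, the training sample and the learner's randomness. The noisy model is a special case of the agnostic one. A learner is *efficient* if its running time is polynomial in $n$, $N$ and the bit length of its input.

Our first assumption concerns LWE (Regev, 2009). For a uniform secret $s\in\mathbb Z_Q^\lambda$, an LWE sample is $(a,\langle a,s\rangle+z\bmod Q)$, where $a\in\mathbb Z_Q^\lambda$ is uniform and $z$ is independent integer noise.

**Assumption 3.1** (LWE with exponent $\rho\in(1/2,1)$). There are an efficiently computable modulus $4\le Q\le\operatorname{poly}(\lambda)$ and a noise distribution with $\Pr[|z|\ge Q/8]\le2^{-\lambda}$ for which the following holds. No algorithm running in time $2^{\lambda^\rho}$ distinguishes LWE samples from uniform samples, with success probability $2/3$ in each case, for all large $\lambda$.

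A standard choice is $Q\approx\lambda^2$ with Gaussian noise of width $\lambda$. This problem has a quantum reduction from worst-case lattice problems (Regev, 2009), and the best known attacks take time $2^{\Omega(\lambda)}$.

Our second assumption concerns planted constraint satisfaction. A *clause* is an ordered tuple of $h$ distinct indices $s_b\in[d]$ with signs $\xi_b$. In the uniform model, indices and signs are uniformly random. The planted model has a secret $\theta\in\{\pm1\}^d$, a distribution $\mu$ on $\{\pm1\}^h$ and a noise rate $\nu$. The indices are again uniform. With probability $1-\nu$, the signs are chosen so that the literals $(\xi_b\theta_{s_b})_b$ follow $\mu$. Otherwise the signs are uniform, and we call the clause *corrupted*.

**Assumption 3.2.** Fix any $\mu$ with unbiased, pairwise independent coordinates, any $\nu\in(0,1)$ and any constant $C$. No polynomial-time algorithm distinguishes $Cd$ planted clauses from $Cd$ uniform clauses, with success probability $2/3$ in each case, for every $\theta$ and all large $d$.

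This is a weak form of Conjecture 1.5 of Feldman et al. (2018), which asserts that $\tilde\Omega(d^{3/2})$ clauses are needed.

### 3.2. Main Results

We first record the upper bounds that serve as benchmarks. They follow from standard tools, as shown in Appendix C.

**Proposition 3.3.** *Let $\epsilon\in(0,1/2)$. For all $A$, $B$ and $p$, error $\epsilon$ is attainable*

1. *in all three models, from $O(q\,\epsilon^{-1}\log(1/\epsilon))$ observations with unlimited computation;*
2. *in the noisy and agnostic models, from $O(q/\epsilon^2)$ observations by an efficient learner;*
3. *in all three models when $k=0$, from $O(r^2/\epsilon)$ observations by an efficient learner.*

For $r^2\le n$ and $k\ge1$, we have $q=\Theta(kn)$. Our first theorem shows that part 1 has no efficient counterpart once a single direction is missing.

**Theorem 3.4.** *Suppose Assumption 3.1 holds. Fix $k\ge1$ and $0<\zeta<2-1/\rho$, and let $G(n)=\exp((\log n)^\zeta)$. No efficient learner achieves either of the following on all large instances with $r^2\le n$ and $\operatorname{rank}R=r$:*

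1. *noiseless error $1/25$ from $nG(n)$ observations;*
2. *noisy error $\epsilon$ from $nG(n)/\epsilon$ observations, for every $\epsilon\in[n^{-5},1/2]$.*

Our second theorem shows that part 2 of Proposition 3.3 is optimal.

**Theorem 3.5.** *Suppose Assumption 3.2 holds. There is an absolute constant $c>0$ such that, for every fixed $k\ge3$ and $\epsilon\in(0,c)$, no efficient learner achieves noisy error $\epsilon$ from $c\,kn/\epsilon^2$ observations on all large instances with $r^2\le n$ and $\operatorname{rank}R=r$. For $k\in\{1,2\}$, the same lower bound holds in the agnostic model with $r^2\le n$.*

Both theorems hold even if the learner is given $p$. They are proved in Appendices E and F. Combining Theorem 3.5 with Proposition 3.3 gives the following.

**Corollary 3.6.** *Suppose Assumption 3.2 holds, and fix $k\ge3$ and $\epsilon\in(0,c)$. For $r^2\le n$ and $n\to\infty$, the worst-case sample complexity of efficient noisy completion is $\Theta(kn/\epsilon^2)$. With unlimited computation, it is $O(kn\,\epsilon^{-1}\log(1/\epsilon))$. All implied constants are absolute.*

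## 4. Distinguishing Algorithm

Both proofs use a learner to tell realizable signs from random signs. The procedure is given in Algorithm 1.

---

**Algorithm 1** Testing signs with a completion algorithm

1. **Input:** a design, signs $y\in\{\pm1\}^E$, parameters $k,\gamma,N$, and a learner.
2. Compute $A,B$ by Lemma 2.2, and let $p$ be uniform on $E$.
3. Draw $N$ positions from $p$. In the noiseless version, label position $e$ by $\gamma y_e$. In the noisy version, use a fresh random sign with mean $\gamma y_e$.
4. Run the learner, stopping it at its time bound, to obtain $X$. Use $X=0$ if it returns nothing.
5. **Output:** accept if fewer than $|E|/5$ edges satisfy $y_eX_e\le0$.

---

**Lemma 4.1.** *Algorithm 1 has the following properties.*

1. *Suppose $y$ is $(k,\gamma)$-realizable, and the learner has noiseless error at most $1/25$ or noisy error at most $\gamma^2/25$. Then the corresponding version accepts with probability at least $4/5$.*
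2. *Suppose $y$ is uniform and independent of the design. Let $N\le|E|/2$ in the noiseless version and $N\le|E|/(200\gamma^2)$ in the noisy version. Then, for every learner, the algorithm accepts with probability at most $1/5+e^{-|E|/200}$.*

It remains to construct realizable signs that look random on a graph with far more than $kn$ edges.

**Construction from LWE:** We encrypt each sign and store its ciphertext in the side information. Decryption is a real linear function of suitable features, except on rare ciphertexts. A second linear function detects those exceptions. Adding a large multiple of it makes the discrepancy nearly constant along each affected row, which lets a bounded rank-one matrix cancel it exactly.

**Construction from planted clauses:** For a tight bound, a constant number of missing parameters must account for about $1/\gamma^2$ signs of amplitude $\gamma$. The following distribution makes this possible.

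**Lemma 4.2.** *Let $K\ge4$ be a power of two and $D=K^2/16$. Put $c_1=\dots=c_8=1/2$ and $c_9=\dots=c_{K+7}=1/K$. There are unbiased, pairwise independent random signs $\beta_a,\ell_{a,b}$, for $a\in[D]$ and $b\in[K+7]$, and a random $\alpha\in\{0,\pm2\}$, such that always*

$$\alpha\beta_a-\sum_bc_b\ell_{a,b}=\frac1K\qquad\text{for all }a\in[D].\tag{2}$$

In both constructions, the exceptions can be repaired because they form a forest.

**Lemma 4.3.** *Draw $T$ independent uniform $h$-subsets of $[d]$. Mark each with probability at most $\nu$, independently of the sets and of the other marks. If $\nu Th^2/d\le1/20$, the incidence graph between the marked sets and $[d]$ is a forest with probability at least $0.99$.*

These three lemmas are proved in Appendix D.

## 5. Discussion

Table 1 summarizes how the completeness level affects the sample complexity.

*Table 1. Observations needed for noisy error $\epsilon$ when $r^2\le n$. The lower bound uses Assumption 3.2.*

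| Completeness level | Unlimited computation | Polynomial time |
|---|---|---|
| $1$ | $O(r^2/\epsilon)$ | $O(r^2/\epsilon)$ |
| $1-k/r$, with $k\ge3$ | $O(kn\,\epsilon^{-1}\log(1/\epsilon))$ | $\Theta(kn/\epsilon^2)$ |

- *Consequence for algorithm design:* The lower bounds place no restriction on the output. They therefore cover OCMC, other convex penalties, nonconvex factorizations and neural networks trained in polynomial time.
- *Scope:* The lower bounds are conditional and worst-case. Their sampling distributions are tied to the side information, so they say nothing about uniform sampling. The gap in Theorem 3.4 exceeds every polylogarithm but is subpolynomial in $n$. We do not determine the optimal exponent of $1/\epsilon$ for $k\in\{1,2\}$ in the noisy model.

## 6. Conclusion

We studied the computational cost of incomplete side information under arbitrary sampling. Under the stated assumptions, one missing direction separates efficient learners from statistically optimal ones, and three force the rate $1/\epsilon^2$. It remains open whether one missing direction can cause a gap polynomial in $n$.

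## A. Related Work

**Completion with Side Information:** Chiang et al. (2015) and Chang et al. (2025) analyze imperfect features under arbitrary sampling. Ledent et al. (2023) study inductive completion at low noise. Yang & Ma (2026) treat inexact subspaces, and Agarwal et al. (2026) estimate a four-component decomposition. To our knowledge, no lower bound against all efficient learners had been published for this setting beyond the statistical ones. Our upper bounds adapt the counting argument of Srebro et al. (2004) and the max-norm analysis of Srebro & Shraibman (2005) and Foygel & Srebro (2011).

**Computational Lower Bounds:** Hardt et al. (2014) and Chawin & Haviv (2025) prove hardness of finding a completion of bounded rank. The closest results for unrestricted predictors concern third-order tensors (Barak & Moitra, 2016; Foster & Risteski, 2019). Assumption 3.2 is supported by the statistical query bounds of Feldman et al. (2018) and the sum-of-squares bounds of Kothari et al. (2017). Barak et al. (2013) proposed a related hypothesis.

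**Techniques:** Deriving hardness of learning from encryption goes back to Kearns & Valiant (1994). Daniely et al. (2013) derived tradeoffs between samples and time from random formulas. Lemma E.1 adapts the idea of interpolating a function of a sum on its typical values (Daniely, 2016; Alman & Williams, 2017). Tiegel (2023) used polynomial features in a lattice-based lower bound for halfspaces. Correcting sparse errors by low-rank matrices appears in Jain et al. (2021).

## B. Proof of Lemma 2.2

Let $h=\lceil\sqrt d\rceil$. Pad $\theta$ with zeros and arrange it as $\Theta\in[-1,1]^{h\times h}$. Then

$$\langle x_e,\theta\rangle=\sum_{b=1}^wc_{e,b}\,\Theta_{s(e,b),t(e,b)},\qquad\sum_b|c_{e,b}|\le\tfrac12,$$

where the coefficients and indices depend only on $x_e$.

Greedily color the rows by $\chi:[m]\to[\Delta^2]$ so that rows with a common neighbor receive different colors. Color the columns by $\chi'$ in the same way. Put $r_0=\Delta^4wh$, and split $\mathbb R^{r_0}$ into blocks of length $h$ indexed by $[\Delta^2]\times[\Delta^2]\times[w]$.

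Define $A_0,B_0\in\mathbb R^{m\times r_0}$ as follows. For each edge $e=(i,j)$ and each $b$, consider the block $(\chi(i),\chi'(j),b)$. In row $i$ of $A_0$, put $c_{e,b}$ at coordinate $s(e,b)$ of this block. In row $j$ of $B_0$, put $1$ at coordinate $t(e,b)$ of this block. All other entries are zero. The neighbors of a vertex have distinct colors, so no block of a row is used twice.

Let $M_0$ be block diagonal with every block equal to $\Theta$. For any position $(i,j)$, only the blocks $(\chi(i),\chi'(j),b)$ contribute to $(A_0M_0B_0^T)_{ij}$. In row $i$ of $A_0$, these blocks come from at most one edge. Hence $\|A_0M_0B_0^T\|_\infty\le1/2$, and the entry at $e\in E$ is $\langle x_e,\theta\rangle$.

Now $r=2r_0+k$. Set

$$\hat A=\begin{bmatrix}[A_0,\,0,\,U]\\ I_r\end{bmatrix},\quad\hat B=\begin{bmatrix}[B_0,\,0,\,V]\\ I_r\end{bmatrix},\quad M=\begin{bmatrix}M_0&I&0\\ I&0&0\\0&0&I_k\end{bmatrix},\quad R=\hat AM\hat B^T.$$

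Let $A$ and $B$ be the first $2r_0$ columns of $\hat A$ and $\hat B$. They do not depend on $(\theta,U,V)$. All three factors of $R$ have rank $r$, so $\operatorname{rank}R=r$.

The upper left $m\times m$ block of $R$ is $A_0M_0B_0^T+UV^T$. The other blocks are $[A_0M_0,A_0,U]$, $[B_0M_0^T,B_0,V]^T$ and $M$. All their entries lie in $[-1,1]$. ∎

## C. Proof of Proposition 3.3

**Part 1.** Each entry of $R$ is a polynomial of degree at most three in $q$ parameters. By Warren's bound, $s\ge q$ such polynomials have at most $(24es/q)^q$ sign patterns in $\{-,0,+\}^s$ (Alon, 1995).

For fixed $R$, the sets $\{(i,j):X_{ij}\ne R_{ij}\}$ with $X\in\mathcal M_k(A,B)$ therefore have VC dimension $O(q)$. Any consistent $X$ in the class attains the noiseless bound (Blumer et al., 1989).

For the agnostic bound, consider the $N$ training positions together with the test position. Compare the entries at these positions with a grid of spacing $\epsilon$. Warren's bound gives an entrywise $\epsilon$-cover $\mathcal N$ of the class on these positions, with $\log|\mathcal N|=O(q\log(N/(q\epsilon)))$. Choose the cover as a function of the unordered positions.

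The squared loss on $[-1,1]$ is $1/8$-exp-concave. Exponential weights on $\mathcal N$ thus has total regret at most $8\log|\mathcal N|$ on the $N+1$ observations (Cesa-Bianchi & Lugosi, 2006, Chapter 3).

To predict, choose $t$ uniformly from $[N+1]$ and use the weights obtained from the first $t-1$ training observations. Exchanging observation $t$ with the test observation preserves both the joint law and $\mathcal N$. So the expected test loss equals the expected average online loss, and the error is at most $4\epsilon+8\log|\mathcal N|/(N+1)$. Rescaling $\epsilon$ proves the claim.

**Part 2.** Minimize the empirical squared loss, to accuracy $\epsilon/2$, over

$$\mathcal K=\{X:\ \|X\|_\infty\le1,\ \|X-AHB^T\|_{\max}\le\sqrt{2k}\ \text{ for some }H\}.$$

This is a semidefinite program.

We first show that $\mathcal M_k(A,B)\subseteq\mathcal K$. For a probability vector $\pi$, let $W_\pi=\operatorname{diag}(\pi)^{1/2}$. Lee et al. (2008) show that $\|Z\|_{\max}=\max_{\pi,\pi'}\|W_\pi ZW_{\pi'}\|_*$. The nuclear norm here is continuous and convex in $Z$. It is concave in $(\pi,\pi')$, being the infimum of $\frac12(\sum_i\pi_i\|u_i\|_2^2+\sum_j\pi'_j\|v_j\|_2^2)$ over factorizations of $Z$. The minimax theorem gives

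$$\min_H\|R-AHB^T\|_{\max}=\max_{\pi,\pi'}\inf_H\|W_\pi(R-AHB^T)W_{\pi'}\|_*.$$

Fix $\pi,\pi'$, and put $R'=W_\pi RW_{\pi'}$. Let $P$ and $P'$ project orthogonally onto $\operatorname{col}(W_\pi A)$ and $\operatorname{col}(W_{\pi'}B)$. A suitable $H$ leaves the residual

$$R'-PR'P'=(I-P)R'+PR'(I-P').$$

This has rank at most $2k$ and Frobenius norm at most $\|R'\|_F\le1$. Its nuclear norm is therefore at most $\sqrt{2k}$, which proves the inclusion.

Next, restrict matrices to the $N$ sampled positions. Let $\Pi$ project $\mathbb R^N$ onto the restrictions of the matrices $AHB^T$, a space of dimension at most $r^2$. For $X=AHB^T+Z\in\mathcal K$ and uniform signs $\sigma$,

$$\langle\sigma,X\rangle=\langle\Pi\sigma,X\rangle+\langle(I-\Pi)\sigma,Z\rangle.$$

The expected supremum of the first term is at most $r\sqrt N$. By Grothendieck's inequality, the second term is at most $2\sqrt{2k}\max_S\langle\sigma,(I-\Pi)S\rangle$, where $S$ ranges over at most $4^n$ rank-one sign matrices. The sub-Gaussian maximal inequality bounds its expected supremum by $5\sqrt{knN}$.

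Thus $\mathcal K$ has Rademacher complexity $O(\sqrt{q/N})$. The loss is $4$-Lipschitz, so symmetrization and contraction bound the error of the empirical minimizer by the same order (Bartlett & Mendelson, 2002).

**Part 3.** For $k=0$, the entries are linear in $r^2$ parameters. The efficient estimator of Forster & Warmuth (2002) has expected excess squared loss $O(r^2/N)$ for labels in $[-1,1]$ and any covariate distribution. Without noise, a consistent linear fit can err only if the test covariate lies outside the span of the training covariates. By exchangeability, this has probability at most $r^2/(N+1)$. ∎

## D. Proofs of Lemmas 4.1–4.3

**Proof of Lemma 4.1.** In part 1, Lemma 2.2 shows that the learner receives a valid instance with $R_e=\gamma y_e$ on $E$. If $y_eX_e\le0$, then $X_e\ne R_e$ and $(X_e-R_e)^2\ge\gamma^2$. The expected fraction of such edges is therefore at most $1/25$, and Markov's inequality applies.

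In part 2, condition on the design, the sample and the learner's randomness. The signs $y_e$ remain independent, with some means $\bar y_e$. The event $y_eX_e\le0$ has conditional probability at least $(1-|\bar y_e|)/2$. If the average of $|\bar y_e|$ is at most $1/2$, Hoeffding's inequality bounds the acceptance probability by $e^{-|E|/200}$.

In the noiseless version, this average is at most $N/|E|\le1/2$. In the noisy version, each label has Kullback–Leibler divergence at most $\gamma^2$ from a uniform sign. The mutual information between $y_e$ and the sample is then at most $\gamma^2N/|E|$. Pinsker's inequality gives

$$\mathbb E\,\bar y_e^2\le2\gamma^2N/|E|\le1/100.$$

Hence $\mathbb E|\bar y_e|\le1/10$, and the average exceeds $1/2$ with probability at most $1/5$. ∎

**Proof of Lemma 4.2.** Put $\delta=1/K=1/(4\sqrt D)$. Unbiased signs are pairwise independent exactly when they are uncorrelated, so it suffices to check first and second moments.

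*Step 1: choose $\alpha$ and $\beta$.* Let $\beta$ be uniform on $\{\pm1\}^D$ and $S=\sum_a\beta_a$. Put $t=\arctan(D^{-1/2})$ and $\psi=\cos^Dt=(1+1/D)^{-D/2}>0.6$. Factoring $e^{\mathrm itS}$ over the coordinates gives, for $a\ne a'$,

$$\mathbb E\cos tS=\psi,\qquad\mathbb E[\beta_a\sin tS]=\frac\psi{\sqrt D},\qquad\mathbb E[\beta_a\beta_{a'}\cos tS]=-\frac\psi D.$$

Define

$$f=\frac{\sin tS}{4\psi},\qquad g=2+\delta-\frac{\cos tS-\psi}{16\psi}.$$

Then $|f|\le1/2$ and $1.9\le g\le2.5$. Given $\beta$, let $\alpha=\pm2$ with probability $g/8\pm f/4$, and let $\alpha=0$ otherwise. Thus $\mathbb E[\alpha\mid\beta]=f$ and $\mathbb E[\alpha^2\mid\beta]=g$. The products $\omega_a=\alpha\beta_a$ satisfy

$$\mathbb E\omega_a=\delta,\qquad\mathbb E\omega_a^2=2+\delta,\qquad\mathbb E[\omega_a\omega_{a'}]=\frac1{16D}=\delta^2.$$

So the $\omega_a$ are uncorrelated, with variance $v=2+\delta-\delta^2$.

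*Step 2: split $\omega_a-\delta$ into two uncorrelated parts.* Put $\eta=\delta(1-\delta)/v$. Given $(\alpha,\beta)$, draw independent $z_a\in\{0,1\}$ with means $\delta+\eta(\omega_a-\delta)$. These means lie in $[0,2\delta]$, since $(1-\delta)(2+\delta)\le v$. We obtain

$$\mathbb Ez_a=\delta,\qquad\operatorname{Cov}(\omega_a,z_a)=\delta(1-\delta)=\operatorname{Var}z_a.$$

Therefore $\omega_a-z_a$ has mean zero, has variance $v-\delta(1-\delta)=2$, and is uncorrelated with $z_a$. Set

$$T_a=2(\omega_a-z_a),\qquad T'_a=Kz_a-1.$$

Here $T_a$ is an even integer in $[-6,4]$ with mean zero and variance $8$. Likewise, $T'_a\in\{-1,K-1\}$ has mean zero and variance $K-1$.

All $2D$ of these variables are uncorrelated. We have just checked this for equal indices. For different indices, they are conditionally independent given $(\alpha,\beta)$, and their conditional means are constant multiples of the uncorrelated variables $\omega_a-\delta$.

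*Step 3: represent the parts by signs.* Given everything so far, choose the following blocks independently. Let $(\ell_{a,b})_{b\le8}$ be uniform among sign vectors with sum $T_a$. Let $(\ell_{a,b})_{b>8}$ be uniform among sign vectors with sum $T'_a$. The ranges and parities above make this possible. Then

$$\sum_bc_b\ell_{a,b}=(\omega_a-z_a)+(z_a-\delta)=\omega_a-\delta,$$

which is (2).

Consider a block of length $L$ and sum $T$. Each of its signs has conditional mean $T/L$, so it is unbiased. Two of its signs have correlation $(\mathbb ET^2-L)/(L(L-1))=0$. Signs in different blocks are uncorrelated because the block sums are.

Finally, $f$ is odd in $\beta$ and $g$ is even, so $(\alpha,\beta)$ and $(-\alpha,-\beta)$ have the same law. The conditional law of $\ell$ depends only on $\omega$, which this sign change preserves. Hence $\mathbb E[\beta_{a'}\ell_{a,b}]=0$ for all indices. ∎

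**Proof of Lemma 4.3.** A set contains two given elements with probability at most $h^2/d^2$. The expected number of cycles through $l\ge2$ marked sets is thus at most $(\nu T)^ld^l(h^2/d^2)^l\le20^{-l}$. The sum over $l\ge2$ is below $0.01$. ∎

## E. Proof of Theorem 3.4

Choose $\tau\in(0,2\rho-1)$ with $\zeta<2\tau/(1+\tau)$. This is possible because $\zeta<2-1/\rho$. Put

$$t=\lambda^\tau,\quad L=\lceil\log_2Q\rceil,\quad\kappa=\lceil2L(2\sqrt{\lambda t}+1)\rceil,\quad H=(\lambda+1)^L(2\lambda)^\kappa.$$

Let $\operatorname{Dec}_s(a,b)=1$ if $b-\langle a,s\rangle$ is at distance less than $Q/4$ from a multiple of $Q$, and let it be $-1$ otherwise.

Let $\phi(a,b)\in\{0,1\}^{d_0}$ list the indicators of all possible values of $(a_J,b)$, for all $J\subseteq[\lambda]$ with $|J|\le\kappa$. This map does not depend on $s$, and $d_0\le Q(\lambda Q+1)^\kappa$.

**Lemma E.1.** *For every $s$, there are a set $\mathcal T\subseteq\mathbb Z_Q^\lambda$ with $\Pr_a[a\notin\mathcal T]\le2Le^{-2t}$ and vectors $f,g\in[-H,H]^{d_0}$ with the following properties. The functions $P=\langle\phi,f\rangle$ and $Z=\langle\phi,g\rangle$ are bounded by $H$ in absolute value. If $a\in\mathcal T$, then $P(a,b)=\operatorname{Dec}_s(a,b)$ and $Z(a,b)=0$. If $a\notin\mathcal T$, then $Z(a,b)\ge1$.*

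*Proof.* For $0\le l<L$, let $S_l(a)$ be the sum over $i$ of the $l$-th binary digit of $a_is_i\bmod Q$. Then $\langle a,s\rangle\equiv\sum_l2^lS_l\pmod Q$, and each $S_l$ is a sum of $\lambda$ independent bits.

Let $I_l$ consist of the integers in $[0,\lambda]$ within $\sqrt{\lambda t}$ of $\mathbb ES_l$. Let $\mathcal T$ be the set where $S_l\in I_l$ for every $l$. Hoeffding's inequality gives the probability bound.

For each $b$, the value $\operatorname{Dec}_s(a,b)$ is a function of $(S_l)_l$. Let $P$ be the Lagrange interpolant of this function on $\prod_lI_l$, and let

$$Z=\sum_l\prod_{v\in I_l}(S_l-v)^2.$$

These functions take the required values, and both have total degree at most $\kappa$ in the $S_l$. They are bounded by $(\lambda+1)^L\lambda^\kappa$. For $P$, this holds because there are at most $(\lambda+1)^L$ Lagrange terms, each a product of at most $\kappa$ factors of absolute value at most $\lambda$.

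Fix $b$, and let $F$ be either function. It is a sum of functions of at most $\kappa$ coordinates of $a$. Write $a^{J'}$ for $a$ with the coordinates outside $J'$ set to zero. Möbius inversion gives

$$F(a)=\sum_JF_J(a_J),\qquad F_J(a_J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F(a^{J'}).$$

If $|J|>\kappa$, each summand of $F$ ignores some coordinate in $J$, so $F_J=0$. Otherwise $|F_J|\le2^\kappa\max|F|\le H$. The values of the $F_J$ are the required coefficients. ∎

**The design.** Put $D=\lfloor e^{t/2}\rfloor$, $\Delta=2D$ and $d=w=2d_0$. These determine $r$ in Lemma 2.2. Then set

$$m=(rH)^2,\qquad\Gamma=8mH,\qquad\gamma=\frac1{32Hd_0\Gamma D}.$$

Each of the $m$ rows independently chooses $D$ distinct uniform columns. By the Chernoff bound, some column has degree above $2D$ with probability at most $me^{-D/3}=o(1)$. In that case we reject.

For each edge $e$, take a fresh input sample $(a_e,b_e)$ and a uniform sign $y_e$. Define

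$$\phi_e=\phi\big(a_e,\ b_e+\lfloor Q/2\rfloor\,\mathbf 1[y_e=-1]\big).$$

For $e$ in row $i$, set

$$x_e=\gamma H\Big(\phi_e,\ -\Gamma\sum_{e'\text{ in row }i}\phi_{e'}\Big).$$

Then $\|x_e\|_1\le\gamma Hd_0(1+\Gamma D)\le1/16$, so this is a design.

**Uniform samples.** The shifted $b_e$ are uniform whatever $y$ is. Hence $y$ is independent of the design.

**LWE samples.** Fix $s$. With probability at least $1-mD2^{-\lambda}=1-o(1)$, every noise term is below $Q/8$ in absolute value. Then $\operatorname{Dec}_s$ returns $y_e$ on every shifted sample.

Call a row *bad* if it contains an edge with $a_e\notin\mathcal T$. Rows are bad independently of each other and of the graph, each with probability at most $2LDe^{-2t}$. Since $2LD^3e^{-2t}=o(1)$, Lemma 4.3 applies. With probability at least $0.99$, the edges in bad rows form a forest. We show that these two events make $y$ realizable.

Take $\theta=(f,g)/H$. Write $P_e=\langle\phi_e,f\rangle$, and let $Z_i$ be the sum of $\langle\phi_e,g\rangle$ over row $i$. For $e=(i,j)$, equation (1) asks for

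$$u_iv_j=\gamma(y_e-P_e+\Gamma Z_i).$$

If row $i$ is not bad, the right side vanishes, and we take $u_i=0$. If it is bad, then $1\le Z_i\le DH$, and the right side equals

$$\gamma\Gamma Z_i(1+\eta_e),\qquad|\eta_e|\le\frac{2H}\Gamma=\frac1{4m}.$$

Root each tree of the forest, treating unused columns as isolated roots. Give each root the value $1$, and propagate values so that $u'_iv'_j=1+\eta_e$ on every edge. Each value is a product of at most $2m$ factors $(1+\eta_e)^{\pm1}$, so it lies in $[1/2,2]$.

Set $u_i=2\gamma\Gamma Z_iu'_i$ on bad rows and $v_j=v'_j/2$. Then (1) holds, with $|u_i|\le1/8$ and $|v_j|\le1$. Thus $y$ is $(1,\gamma)$-realizable. Padding $U$ and $V$ with zeros makes it $(k,\gamma)$-realizable.

**Parameters.** We have $r^2\le m\le n\le2m$ and

$$\log n=O(\kappa\log\lambda)=O(\lambda^{(1+\tau)/2}\log^2\lambda)=o(\lambda^\rho).$$

Also $1/\gamma=256mH^2d_0D\le256m^2$, so $\epsilon=\gamma^2/25$ is at least $n^{-5}$ for large $\lambda$.

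Since $\log D\sim\lambda^\tau/2$ and $\zeta(1+\tau)/2<\tau$, we have $D\ge10^4G(n)$ for large $\lambda$. Therefore $|E|=mD\ge5000\,nG(n)$, which gives

$$nG(n)\le\frac{|E|}2,\qquad\frac{nG(n)}\epsilon\le\frac{|E|}{200\gamma^2}.$$

Suppose a learner achieves either guarantee in the theorem. By Lemma 4.1, Algorithm 1 accepts LWE samples with probability at least $0.79-o(1)$ and uniform samples with probability at most $0.2+o(1)$. Its running time is $\operatorname{poly}(n)\le2^{\lambda^\rho}$. This contradicts Assumption 3.1. ∎

## F. Proof of Theorem 3.5

Take $c=10^{-12}$. Let $K$ be the largest power of two for which $\gamma=1/(16K)$ satisfies $\epsilon\le\gamma^2/50$. Then $K\ge4$ and $\gamma^2<200\epsilon$.

Let $\mu$ be the law of $(\beta,\ell)$ in Lemma 4.2. Its arity is $h=D(K+8)$. Put

$$g=\max\{1,\lfloor k/3\rfloor\}\ge k/5,\qquad\Delta=2gD,\qquad w=K+7.$$

These are constants, so Lemma 2.2 gives $r^2=O(d)$. Let $m=C_0d$, where the integer constant $C_0$ is large enough that $m\ge\max\{r^2,2gd\}$. Choose a constant $\nu\in(0,\gamma^2/50]$ with $\nu gC_0h^2\le1/20$.

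The input consists of $gm$ clauses, which we index by $(i,u)\in[m]\times[g]$.

**The design.** Within a clause, write $(s_a,\xi_a)$ for the index and sign in the position of $\beta_a$. Write $(s_{a,b},\xi_{a,b})$ for those in the position of $\ell_{a,b}$.

For each $u\in[g]$ and $s\in[d]$, list the triples $(i,u,a)$ for which clause $(i,u)$ has $s_a=s$. Cut the list into consecutive pieces of size $\Delta$, allowing a shorter last piece. Each piece becomes a column of *type* $(u,s)$. There are at most $gmD/\Delta+gd\le m$ columns. Add isolated columns to reach $m$, and set their rows of $V$ to zero below.

Each triple $(i,u,a)$ gives an edge $e$ between row $i$ and the column containing the triple. These edges are distinct because the indices in a clause are distinct. Hence $|E|=gmD$, and the maximum degree is at most $\Delta$. Define

$$y_e=\xi_a,\qquad x_e=-\frac1{16}\sum_bc_b\,\xi_a\xi_{a,b}\,\mathbf e_{s_{a,b}},$$

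where $\mathbf e_s$ is a standard basis vector. Since $\sum_bc_b=5-1/K$, we have $\|x_e\|_1=5/16-\gamma$.

**Uniform clauses.** The signs $\xi_a$ and the products $\xi_a\xi_{a,b}$ are jointly independent and uniform. The design depends only on the products and the indices. Hence $y$ is uniform and independent of the design.

**Planted clauses, $k\ge3$.** Let $\theta$ be the secret, and put $W_e=\gamma y_e-\langle x_e,\theta\rangle$. Always $|W_e|\le5/16$. If clause $(i,u)$ is not corrupted, its literals satisfy (2) for some $\alpha_{i,u}\in\{0,\pm2\}$. Multiplying (2) by $\xi_a/16$ gives

$$W_e=\alpha_{i,u}\,\theta_{s_a}/16.\tag{3}$$

By Lemma 4.3, the corrupted clauses and their variables form a forest with probability at least $0.99$. Deleting edges and splitting vertices preserves this property. So the graph joining the corrupted clauses to their columns is also a forest.

Assign unit vectors $z_{i,u},z_j\in\mathbb R^2$ to its clause and column vertices so that $\langle z_{i,u},z_j\rangle=2W_e$ on every edge. This is done by moving outward from a root, since any inner product in $[-1,1]$ can be prescribed. Columns outside the forest receive arbitrary unit vectors.

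Reserve three coordinates of $\mathbb R^k$ for each $u\in[g]$, and fill them as follows.

- For a column $j$ of type $(u,s)$, row $j$ of $V$ has $(\theta_s,z_j)$ in these coordinates.
- If clause $(i,u)$ is not corrupted, row $i$ of $U$ has $(\alpha_{i,u}/16,0,0)$ there.
- If clause $(i,u)$ is corrupted, row $i$ of $U$ has $(0,z_{i,u}/2)$ there.

All other coordinates are zero. Each row of $V$ uses only one value of $u$, so $\|UV^T\|_\infty\le1/2$. By (3) and the choice of unit vectors, $(UV^T)_e=W_e$ on all of $E$. Thus $y$ is $(k,\gamma)$-realizable. Given a learner with noisy error $\epsilon$, Algorithm 1 accepts with probability at least $0.99\cdot0.8>2/3$.

**Planted clauses, $k\in\{1,2\}$.** Here $g=1$. Keep only the first coordinate of $U$ and $V$, padding with zeros if $k=2$. No forest is needed. The matrix $R$ from Lemma 2.2 equals $\gamma y_e$ on edges of uncorrupted clauses. On the other edges, it differs from $\gamma y_e$ by at most $5/16$.

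The labels have conditional mean $\gamma y_e$. Averaging also over the clauses, a learner with agnostic error $\epsilon$ therefore satisfies

$$\mathbb E(X_e-\gamma y_e)^2\le\mathbb E(R_e-\gamma y_e)^2+\epsilon\le\nu+\epsilon\le\gamma^2/25.$$

Markov's inequality gives acceptance with probability at least $4/5$, as in Lemma 4.1.

**Parameters.** Using $D=1/(4096\gamma^2)$, $m\ge n/2$, $g\ge k/5$ and $\gamma^2<200\epsilon$, we get

$$\frac{|E|}{200\gamma^2}=\frac{gm}{200\cdot4096\,\gamma^4}\ge\frac{c\,kn}{\epsilon^2}.$$

By Lemma 4.1, a learner using $c\,kn/\epsilon^2$ observations makes Algorithm 1 accept uniform clauses with probability at most $1/5+o(1)$. We have obtained a polynomial-time distinguisher using $gC_0d$ clauses, which contradicts Assumption 3.2. ∎
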